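# The Optimal Failure Exponent of Contractive Stochastic Approximation: Stepsizes and Averaging under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the failure probability $\mathbb P(\|x_k-x^*\|>\epsilon)$ of a contractive stochastic approximation (SA) algorithm with bounded multiplicative noise can decay when the stepsizes depend on neither the runtime nor the confidence level. Let $\kappa>1$ be the ratio of the noise level to the contraction gap. Over all stepsize sequences, the best guarantee for the last iterate is
$$\exp\Big(-(C_*+o(1))\,k\,e^{-\sqrt{2\log\kappa\,\log k}}\Big),\qquad C_*=\frac{\pi}{4}\,e^{1-\gamma_E}\sqrt\kappa,$$
where $\gamma_E$ is Euler's constant. One explicit stepsize sequence attains it for every norm, dimension, and accuracy. With non-increasing stepsizes, the best averaging of the iterates multiplies $C_*$ by exactly $e$. With non-monotone stepsizes and averaging, the optimal exponent has order $k\log\log k/\log k$, so exponential decay is still impossible. The upper bounds come from an excursion analysis of the logarithm of the error. The lower bounds turn a tail guarantee into a linear delay inequality for the stepsizes, and they already hold for on-policy TD-learning with two states.

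## 1 Introduction

Stochastic approximation [18] finds the fixed point $x^*$ of an operator $\bar F:\mathbb R^d\to\mathbb R^d$ from noisy evaluations $F(\cdot,Y_k)$, using the recursion
$$x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)-x_k\big).\tag{1}$$
In linear SA and reinforcement learning, $\bar F$ is typically a $\gamma_c$-contraction in some norm, and the noise is multiplicative, of size at most $\sigma(1+\|x_k\|)$. Chen, Maguluri, and Zubeldia [6] showed that the tail of the error is governed by $D=\sigma+\gamma_c-1$. When $D<0$, the tail is sub-Gaussian. When $D>0$, stepsizes of order $1/k$ give a Weibull tail, and stepsizes of order $k^{-z}$ with $z<1$ do not give even that.

These results describe two given families of stepsizes. We ask the corresponding design question.

> *When $D>0$, which stepsize sequence makes the probability of missing a fixed accuracy $\epsilon$ decay fastest, and how fast is that?*

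For an output $\hat x_k$, define the *failure exponent*
$$\mathcal E_k(\epsilon)=-\log\mathbb P(\|\hat x_k-x^*\|>\epsilon).$$
For the sample mean of bounded variables, it grows linearly in $k$. For (1) with $D>0$, set $\kappa=\sigma/(1-\gamma_c)>1$. The bounds in [6, 1] then guarantee an exponent of order less than $k^{1/(2\kappa-1)}$ in the worst case. Table 1 gives the optimal exponents, in terms of
$$R(k)=k\exp\big(-\sqrt{2\log\kappa\,\log k}\big).$$

| | Non-increasing stepsizes | Arbitrary stepsizes |
|---|---|---|
| Last iterate | $(C_*+o(1))\,R(k)$ | $(C_*+o(1))\,R(k)$ |
| Best weighted average | $(e\,C_*+o(1))\,R(k)$ | $\Theta(k\log\log k/\log k)$ |

*Table 1: The best failure exponent that can be guaranteed for all large $k$. Each entry consists of a concentration bound and a matching impossibility result. In the second row, the stepsizes are capped at a constant.*

Our contributions are as follows.

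- *The Last Iterate.* We find the optimal exponent, including its constant, which does not depend on $\epsilon$, the norm, or the dimension. It is attained by stepsizes close to $e^{\sqrt{2\log\kappa\log k}}/k$, which lie strictly between the two classical families.
- *Averaged Iterates.* Under non-increasing stepsizes, averaging gains exactly a factor $e$. Averaging combined with non-monotone stepsizes improves the order of the exponent, although neither does so alone.
- *Methodological Contributions.* We analyze general norms without losing any constant in $\gamma_c$ or $\sigma$. We also give a lower-bound method that yields sharp constants without any regularity assumption on the stepsizes.

### 1.1 Challenges & Our Techniques

We start with a heuristic. Let $t_k=\sum_{i<k}\alpha_i$, and let $K(t)$ be the number of iterations needed for $t_k$ to reach $t$. There are two ways for the algorithm to fail at time $t$.

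In a *late failure*, the noise is adverse during the last unit of time, which costs about $K'(t)$ in the exponent. In an *early failure*, the noise is adverse up to time $t/\kappa$ and typical afterwards. The error then grows at rate $D$ and shrinks at rate $1-\gamma_c$, so it returns to order one only at time $t$. This costs about $K(t/\kappa)$.

To make the first cost comparable to $K(t)$, the function $K$ must grow at least exponentially. To do the same for the second, it must grow at most polynomially. Balancing the two costs gives the pantograph equation
$$K'(t)=K(t/\kappa),$$
whose positive solutions satisfy $\log K(t)\sim(\log t)^2/(2\log\kappa)$ [17, 13]. This is the origin of $R(k)$. Our proofs make the picture precise in three steps.

*Step 1: Excursions of the Log-Error.* Any fixed loss in $\kappa$ changes the order of $R(k)$. We therefore use the generalized Moreau envelope of [5] with a vanishing smoothing parameter, and we follow the logarithm of the error from its last visit below a given level.

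*Step 2: A Linear Inequality for the Stepsizes.* For the lower bound, we tilt the noise by a profile that does not depend on the values of the stepsizes, apart from a negligible set of large ones. Excluding early failures then imposes a *linear* delay inequality on their partial sums.

*Step 3: A Comparison Argument.* The delay inequality forces $t_k$ to be large, while excluding late failures forces it to be small. The two requirements become incompatible exactly above the constants in Table 1.

### 1.2 Related Literature

*SA with Multiplicative Noise.* For $\alpha_k=\alpha/(k+h)$, the bound in [6] gives an exponent of order $k^{1/(1+\lceil2\alpha D\rceil)}$. Agrawal, Maguluri, and Zubeldia [1] remove the ceiling, allow Markovian noise, and treat stepsizes of order $k^{-z}$. For stepsizes of order $1/k$, both works require $\alpha>1/(1-\gamma_c)$ in the worst case. Chandak [4] obtains a sub-Gaussian bound by letting $h$ grow with $\log(1/\delta)$, where $1-\delta$ is the confidence level. Our results imply that this dependence cannot be replaced by a burn-in of length $O(\log(1/\delta))$.

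*Averaging and Constant Stepsizes.* Khodadadian and Zubeldia [14] and Wu et al. [20] show that averaging with polynomial stepsizes does not give bounds that are polynomial in $\log(1/\delta)$. For constant stepsizes, polynomial tails and large spikes are studied in [7, 8].

*Large Deviations and Unknown Horizons.* Tail decay at a fixed accuracy is studied for stochastic gradient descent in [3, 2]. Van Parys [19], whose term "failure exponent" we adopt, optimizes it for subgradient methods with sub-Gaussian noise and a known horizon. The price of an unknown horizon for last-iterate convergence rates in nonsmooth optimization is studied in [12, 15].

*Random Series.* The $\log\cosh$ computation behind $C_*$ parallels the analysis of random Euler products by Granville and Soundararajan [10], where the same integral of $\tanh(y)/y$ appears.

*In summary*, the earlier results on multiplicative noise that we know of concern constant or power-law stepsizes, or stepsizes tuned to the confidence level. They do not identify the best exponent over all sequences.

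Section 2 states our results, Sections 3 and 4 prove them, and Section 5 discusses applications.

## 2 Main Results

We use the assumptions of [6]. The initial point $x_0$ and the stepsizes $\alpha_k\ge0$ are deterministic, and $\mathcal F_k$ is generated by $Y_0,\dots,Y_{k-1}$.

**Assumption 1.** The operator $\bar F$ is a contraction with factor $\gamma_c\in[0,1)$ in a norm $\|\cdot\|$ on $\mathbb R^d$.

**Assumption 2.** For every $k$, $\mathbb E[F(x_k,Y_k)\mid\mathcal F_k]=\bar F(x_k)$ almost surely.

**Assumption 3.** For every $k$, $\|F(x_k,Y_k)-\bar F(x_k)\|\le\sigma(1+\|x_k\|)$ almost surely.

Throughout, we write
$$b=1-\gamma_c,\qquad D=\sigma-b>0,\qquad \kappa=\sigma/b,\qquad \ell=\log\kappa,\qquad u(x)=\sqrt{2\ell\log x}.$$
Thus $R(k)=ke^{-u(k)}$. A bare $u$ means $u(k)$. We use the classical integral (see [9, §4.371], after an integration by parts)
$$A:=\int_0^\infty\frac{\tanh y-\mathbf 1_{\{y>1\}}}{y}\,dy=\log\frac{4e^{\gamma_E}}{\pi},\tag{2}$$
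so that $C_*=e^{1-A}\sqrt\kappa\approx1.199\sqrt\kappa$.

An *averaging rule* is an output $\hat x_k=\sum_{i=0}^kw_{k,i}x_i$ with deterministic weights $w_{k,i}\ge0$ that sum to one. The positive constants $c,C$ and all asymptotic notation may depend on the problem instance, the stepsizes, and $\epsilon$, but not on $k$.

### 2.1 Maximal Concentration Bounds

For $p\in\{0,1\}$, consider the eventually decreasing stepsizes
$$\alpha_k=\frac{u(k)^p}{\log u(k)}\cdot\frac{e^{u(k)}}{k}.\tag{3}$$
We also consider the cyclic stepsizes
$$\alpha_k=2^{-j}H_j^{\,\min\{1,\;4-2k/2^j\}}\quad\text{for }2^j\le k<2^{j+1},\qquad H_j=(16\kappa)^{j/\log j}.\tag{4}$$
These are constant on the first half of each dyadic epoch and decay geometrically on the second half. Similar cycles and cool-downs are used in deep learning [16, 11]. Formulas (3) and (4) need only hold for large $k$, and the earlier stepsizes are arbitrary.

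**Theorem 1.** *Suppose that Assumptions 1–3 hold with $D>0$. Fix $\epsilon>0$, and let $P_k=\mathbb P(\sup_{j\ge k}\|\hat x_j-x^*\|>\epsilon)$.*

1. *With stepsizes (3), $p=0$, and $\hat x_k=x_k$,*
$$P_k\le\exp\big(-(C_*-o(1))R(k)\big).$$
2. *With stepsizes (3), $p=1$, and $\hat x_k$ the mean of the $\lceil k/\log k\rceil$ iterates preceding $x_k$,*
$$P_k\le\exp\big(-(eC_*-o(1))R(k)\big).$$
3. *With stepsizes (4) and $\hat x_k=x_{2^{\lfloor\log_2k\rfloor}}$, for all large $k$,*
$$P_k\le\exp\big(-c\,k\log\log k/\log k\big).$$

The stepsizes depend on the problem only through $\kappa$. The theorem is asymptotic, and the $o(1)$ terms may vanish slowly.

### 2.2 An Impossibility Result for All Stepsize Sequences

A single scalar problem shows that all three bounds are optimal.

**Example 1.** Let $Y_k=(\eta_k,\eta_k')$, where all the $\eta_k,\eta_k'$ are independent uniform signs, and let $F(x,Y_k)=\gamma_cx+\sigma(\eta_kx+\eta_k')$. Then Assumptions 1–3 hold, $x^*=0$, and
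$$x_{k+1}=(1-b\alpha_k+\sigma\alpha_k\eta_k)\,x_k+\sigma\alpha_k\eta_k'.\tag{5}$$

Set $\bar\alpha=1/(2(b+\sigma))$.

**Theorem 2.** *Consider Example 1 with $\epsilon>0$ and $x_0>2\epsilon$.*

1. *For every nonnegative stepsize sequence and $\hat x_k=x_k$,*
$$\liminf_{k\to\infty}\mathcal E_k(\epsilon)/R(k)\le C_*.$$
2. *For every non-increasing stepsize sequence in $[0,\bar\alpha]$ and every averaging rule,*
$$\liminf_{k\to\infty}\mathcal E_k(\epsilon)/R(k)\le eC_*.$$
3. *There is a finite $C_0=C_0(\kappa)$ such that, for every stepsize sequence in $[0,\bar\alpha]$ and every averaging rule,*
$$\liminf_{k\to\infty}\frac{\mathcal E_k(\epsilon)}{k\log\log k/\log k}\le C_0.$$

Here the stepsizes and weights may depend on the instance and on $\epsilon$. The limit inferior in Part 1 cannot be replaced by a limit superior, since Theorem 1(3) shows that the last iterate can do better along the powers of two. The theorem concerns the recursion (1), and it does not cover algorithms that project, clip, or reset the iterate.

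We can restate the result for the last iterate as a sample complexity. Let $k(\epsilon,\delta)$ be the least $k$ with $P_k\le\delta$.

**Corollary 1.** *In the setting of Theorem 1(1), as $\delta\to0$,*
$$k(\epsilon,\delta)\le\Big(\frac4\pi e^{\gamma_E-1}\sqrt\kappa+o(1)\Big)\log(1/\delta)\,\exp\sqrt{2\log\kappa\,\log\log(1/\delta)}.$$
*In the setting of Theorem 2(1), no stepsize sequence satisfies this bound with a smaller constant.*

Indeed, if $k=cye^{u(y)}$, then $u(k)=u(y)+\ell+o(1)$, so $R(k)\sim cy/\kappa$. Both claims follow by taking $y=\log(1/\delta)$ and comparing $c$ with $\kappa/C_*$.

## 3 Proof of Theorem 1

It suffices to prove each bound for $\mathbb P(\|\hat x_k-x^*\|>\epsilon)$. The maximal form then follows from a union bound, because $\sum_{j\ge k}e^{-cR(j)}=O(e^{-c'R(k)})$ whenever $0<c'<c$. The same holds with $k\log\log k/\log k$ in place of $R(k)$.

All three stepsize sequences satisfy $\alpha_k=k^{-1+o(1)}$ and $t_k=k^{o(1)}$. Let $z_i=x_i-x^*$ and $B=1+\|x^*\|$. As in [6], whenever $\alpha_i\le1$ we have $\|z_{i+1}\|\le(1+D\alpha_i)\|z_i\|+\sigma B\alpha_i$. This gives the worst-case bound
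$$\|z_i\|\le Ce^{Dt_i}\qquad\text{for all }i.\tag{6}$$

### 3.1 Excursions of the Log-Error

Fix a large $k$ and set $\mu=k^{-1/4}$. Let $|\cdot|$ be a multiple of the Euclidean norm that dominates $\|\cdot\|$, and define
$$M(z)=\min_v\Big\{\tfrac12\|v\|^2+\tfrac1{2\mu}|z-v|^2\Big\}.$$
By [5, Lemma 2.1], $M$ is convex and $1/\mu$-smooth with respect to $|\cdot|$. Moreover, $M=N^2/2$ for a norm $N$ that satisfies $N\le\|\cdot\|\le(1+\mu)^{1/2}N$. Since $N$ is a norm,
$$\langle\nabla M(z),z\rangle=N(z)^2,\qquad|\langle\nabla M(z),v\rangle|\le N(z)N(v).$$

Write $N_i=N(z_i)$ and $\zeta_i=\langle\nabla M(z_i),F(x_i,Y_i)-\bar F(x_i)\rangle$. Smoothness and Assumptions 1 and 3 give
$$\tfrac12N_{i+1}^2\le\tfrac12N_i^2-(b-\mu)\alpha_iN_i^2+\alpha_i\zeta_i+C\mu^{-1}\alpha_i^2(1+N_i)^2,\tag{7}$$
where $|\zeta_i|\le\sigma N_i(B+(1+\mu)N_i)$.

Set $r_0=\epsilon/20$. For a level $r\ge r_0$, define
$$\xi_i=\frac{\zeta_i}{N_i^2}\mathbf 1_{\{N_i\ge r\}},\qquad S(s,j)=\sum_{i=s}^{j-1}\alpha_i(\xi_i-b).$$
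The $\xi_i$ are martingale differences bounded by $\sigma_r:=\sigma(1+\mu+B/r)$. By convexity of the exponential,
$$\mathbb E[e^{y\xi_i/\sigma_r}\mid\mathcal F_i]\le\cosh y\le e^{y^2/2}.\tag{8}$$

**Lemma 1.** *For large $k$, all $r\ge r_0$, and all $\sqrt k\le m\le j\le k$, at least one of the following holds almost surely:*

- *(a) $\log N_j\le\log N_m+S(m,j)+1$;*
- *(b) $\log N_j\le\log r+S(s,j)+1$ for some $s\in[m,j]$.*

*Proof.* If $N_i\ge r$, then (7) and the inequality $\log x\le(x^2-1)/2$ give
$$\log N_{i+1}-\log N_i\le\alpha_i(\xi_i-b)+\mu\alpha_i+C\alpha_i^2/\mu.$$
Summed over $\sqrt k\le i\le k$, the last two terms contribute at most $k^{-1/4+o(1)}$. If $N_i\ge r$ throughout $[m,j)$, summing gives (a). Otherwise, let $s-1$ be the last index in $[m,j)$ with $N_{s-1}<r$. Then $N_s\le r+C\alpha_{s-1}(1+r)=r(1+o(1))$, and summing from $s$ gives (b). ∎

**Lemma 2.** *For all $r\ge r_0$, $\sqrt k\le s<j\le k$, and $y>0$,*
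$$\mathbb P\Big(S(s,j)\ge y-\tfrac b2(t_j-t_s)\Big)\le\exp\Big(-\frac{cy}{\max_{s\le i<j}\alpha_i}\Big).$$

*Proof.* Take $\lambda=b/(\sigma_r^2\max_{s\le i<j}\alpha_i)$. By (8),
$$\mathbb E\exp\Big(\lambda\sum_{i=s}^{j-1}\alpha_i\xi_i\Big)\le\exp\big(\lambda b(t_j-t_s)/2\big).$$
Now apply Markov's inequality and use $\sigma_r\le\sigma(2+B/r_0)$. ∎

### 3.2 The Cost of an Early Failure

In this subsection and the next, the stepsizes are given by (3). Set
$$n=\lfloor e^pC_*R(k)\rfloor,\qquad\lambda=1/\alpha_n,\qquad G(s)=\sum_{i=s}^{k-1}\Big(\log\cosh(\lambda\alpha_i)-\frac{\lambda\alpha_i}{\kappa}\Big).$$
The following deterministic estimate is proved in Appendix A.

**Lemma 3.** *Let $m=\lceil\sqrt k\rceil$. Then $\lambda(1+t_m)=o(n)$ and $\max_{m\le s\le k/4}G(s)\le-(1-o(1))n$.*

**Proposition 1.** *We have $\mathbb P(\|z_k\|>k^3)\le\exp\big(-(e^pC_*-o(1))R(k)\big)$.*

*Proof.* Apply Lemma 1 with $r=k$, $m=\lceil\sqrt k\rceil$, and $j=k$, and bound $N_m$ by (6). If $\|z_k\|>k^3$, then either

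- $S(s,k)\ge-Dt_m-C$ for some $s\in[m,k/4]$, or
- $S(s,k)\ge\log k$ for some $s\in(k/4,k)$.

At this level, $\sigma_r=\sigma(1+O(\mu))$. Hence (8) gives
$$\mathbb E\exp\big(\lambda S(s,k)/\sigma_r\big)\le\exp\big(G(s)+C\lambda\mu t_k\big)=\exp\big(G(s)+o(n)\big).$$
By Markov's inequality and Lemma 3, each event of the first kind has probability at most $e^{-(1-o(1))n}$, uniformly in $s$.

By Lemma 2, each event of the second kind has probability at most $\exp(-c\log k/\alpha_k)$. This is negligible, because $\log k/\alpha_k=R(k)u^{2-p}\log u/(2\ell)$. A union bound over $s$ completes the proof. ∎

### 3.3 Completing the Proof of Parts 1 and 2

Let $k_1=k-2\lceil k/\log k\rceil$ and $k_2=k-\lceil k/\log k\rceil$. Then $R(k_1)\sim R(k)$, and $\alpha_i\sim\alpha_k$ uniformly on $[k_1,k]$. Both $t_{k_2}-t_{k_1}$ and $T:=t_k-t_{k_2}$ equal $e^{u+o(u)}$, which is much larger than $\log k$.

Take $r=r_0$. Let $y=1$ if $p=0$, and $y=u/8$ if $p=1$. In both cases, $y/\alpha_{k_1}\ge cR(k)\log u$. Apply Proposition 1 at time $k_1$, and Lemma 2 with a union bound. Outside an event of probability $\exp(-(e^pC_*-o(1))R(k))$, we have
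$$N_{k_1}\le k^3,\qquad S(s,j)\le y-\tfrac b2(t_j-t_s)\quad\text{for all }k_1\le s\le j\le k.$$
Now use Lemma 1 with $m=k_1$. For $j\ge k_2$, the bound in (a) tends to $-\infty$. In either alternative, therefore,
$$N_j\le U:=r_0e^{y+1}\qquad\text{for all }k_2\le j\le k.\tag{9}$$
For $p=0$, this gives $\|z_k\|\le2e^2r_0<\epsilon$, which proves Part 1.

For $p=1$, sum (7) over $k_2\le i<k$. On the event (9),
$$\frac b2\sum_i\alpha_iN_i^2\le\frac{U^2}2+\sum_i\alpha_i\zeta_i\mathbf 1_{\{N_i\le U\}}+o(1).$$
Here $U^2=O(e^{u/4})=o(T)$. The martingale on the right has increments bounded by $C\alpha_kU^2$. By the Azuma–Hoeffding inequality, it exceeds $br_0^2T/4$ with probability at most
$$\exp\Big(-\frac{ck}{U^4\log k}\Big)\le\exp\Big(-cR(k)\frac{e^{u/2}}{\log k}\Big),$$
which is negligible. Otherwise $\sum_i\alpha_iN_i^2\le r_0^2T$, so the mean of $N_i^2$ over the window is at most $2r_0^2$. By convexity, $\|\hat x_k-x^*\|\le2\sqrt2\,r_0<\epsilon$. This proves Part 2.

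### 3.4 Proof of Part 3

It suffices to consider $k=2^J$. Let $g=\lfloor\log_2(J/\log J)\rfloor$ and $m=2^{J-g}$, so that $m$ has order $k\log\log k/\log k$. We claim that
$$t_m\le\frac{t_k}{8\kappa}+C,\qquad m\alpha_i\le C(t_k-t_i+1)\quad\text{for }m\le i<k.\tag{10}$$

For the first inequality, note that the stepsizes in epoch $j$ sum to a number in $[H_j/2,H_j]$. For large $J$ and $8\le j\le J-g$,
$$\frac{j+g}{\log(j+g)}-\frac j{\log j}\ge g\,\frac{\log J-1}{\log^2J}\ge1,$$
because $g\sim\log J/\log2$. Hence $H_{j+g}\ge16\kappa H_j$. Summing over $j<J-g$ proves the inequality.

For the second inequality, we distinguish three ranges.

- If $i\ge3k/4$, then $\alpha_i=(2/k)e^{\rho(k-i)}$ with $\rho=4\log H_{J-1}/k\le C/m$. Therefore $\alpha_i-2/k=(1-e^{-\rho})(t_k-t_i)\le\rho(t_k-t_i)$.
- If $k/2\le i<3k/4$, then $\alpha_i=\alpha_{3k/4}$, so the previous case applies.
- If $m\le i<k/2$, then $m\alpha_i\le H_{J-1}\le2(t_k-t_i)$.

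Now apply Lemma 2 with $r=r_0$ and $y=\frac b4(t_k-t_s+1)$. By (10), with probability at least $1-ke^{-cm}$,
$$S(s,k)\le\tfrac b4\big(1-(t_k-t_s)\big)\qquad\text{for all }m\le s\le k.$$
On this event, alternative (a) of Lemma 1, together with (6) and (10), gives
$$\log N_k\le C+\sigma t_m-\tfrac b4t_k\le C-\tfrac b8t_k\to-\infty.$$
Alternative (b) gives $N_k\le e^2r_0$. In both cases $\|z_k\|<\epsilon$ for large $k$. ∎

## 4 Proof of Theorem 2

We write $\mathcal E_k=\mathcal E_k(\epsilon)$ and repeatedly use the following *symmetry property* of (5). Condition on all the $\eta_i$ and on a fixed subset of the $\eta_i'$. Then $\hat x_k$ is an affine function of the remaining signs, so it is at least its conditional mean with conditional probability at least $1/2$.

### 4.1 Late Failures Bound the Stepsizes from Above

Like the impossibility proof in [6], our first tool forces a stretch of the noise to be adverse. Suppose that $\alpha_i\le\bar\alpha$ for all $i$, and set $d_1=D/2$ and $d_2=2(b+\sigma)$. Then
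$$1+D\alpha_i\ge e^{d_1\alpha_i},\qquad1-(b+\sigma)\alpha_i\ge e^{-d_2\alpha_i}.$$
For an integer interval $I=[s,j)\subseteq[0,k)$, define a positive deterministic sequence by $y_0=x_0$ and
$$y_{i+1}=\begin{cases}(1+D\alpha_i)y_i+\sigma\alpha_i,&i\in I,\\e^{-d_2\alpha_i}y_i,&i\notin I.\end{cases}$$
On $I$, we have $y_{i+1}+\sigma/D=(1+D\alpha_i)(y_i+\sigma/D)$, and $\sigma/D>1$. Hence
$$y_i\ge\max\big\{e^{d_1(t_i-t_s)}-1,\;y_se^{d_1(t_i-t_s)}\big\}\qquad\text{for }s\le i\le j.\tag{11}$$

**Lemma 4.** *If $\sum_iw_{k,i}y_i>\epsilon$, then $\mathcal E_k\le2|I|+1$.*

*Proof.* With probability $4^{-|I|}$, we have $\eta_i=\eta_i'=1$ on $I$. Given this event and all the other $\eta_i$, the conditional mean of each $x_i$ is at least $y_i$, by induction. The symmetry property gives $\mathbb P(\hat x_k>\epsilon)\ge4^{-|I|}/2$. ∎

**Proposition 2.** *Suppose that $\mathcal E_k\ge cR(k)$ for all large $k$. Then $t_k=O(ue^u)$ in the setting of Theorem 2(1), and $t_k=O(u^2e^u)$ in the setting of Theorem 2(2).*

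*Proof.* The substitution $v=u(x)$ shows that, for $q\ge0$,
$$\int_2^ku(x)^qe^{u(x)}\frac{dx}x=O(u^{q+1}e^u).\tag{12}$$

*The last iterate.* Given $\mathcal F_i$, with probability at least $1/4$ we have $\eta_i=1$ and $\eta_i'x_i\ge0$. In that case $|x_{i+1}|\ge|x_i|+\sigma\alpha_i$. Therefore
$$\mathbb P\big(|x_k|\ge\sigma(t_k-t_{k-L})\big)\ge4^{-L}.$$
Taking $L=\lfloor cR(k)/2\rfloor$ forces $t_k-t_{k-L}\le\epsilon/\sigma$ for all large $k$. The interval $[2^j,2^{j+1})$ is covered by $O(e^{u(2^j)})$ such windows. Summing over $j$ and using (12) gives $t_k=O(ue^u)$.

*Averaged iterates.* Let $T=C_1\log(t_k+2)$, with $C_1$ so large that $e^{d_1(T-\bar\alpha)}-1>2\epsilon(t_k+1)$ for all $k$.

Suppose first that the indices with $t_i<T+1$ carry weight at least $1/2$. Take $I=\{i<k:t_i<T+1\}$. By (11), these indices have $y_i\ge x_0>2\epsilon$.

Otherwise, there is an integer $r\in[T,t_k]$ such that the indices with $r\le t_i<r+1$ carry weight at least $1/(2(t_k+1))$. Take $I=\{i<k:r-T\le t_i<r+1\}$. Its first index $s$ satisfies $t_s\le r-T+\bar\alpha$. By (11), the indices with $r\le t_i<r+1$ have $y_i>2\epsilon(t_k+1)$.

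In both cases Lemma 4 applies. Since the stepsizes are non-increasing, $(|I|-1)\alpha_k\le T+1$. It follows that
$$\alpha_k\le C\log(t_k+2)\,e^u/k\qquad\text{for all large }k.$$
Inserting $t_k\le\bar\alpha k$ and using (12) gives $t_k=O(u^3e^u)$. Inserting this bound in turn gives $t_k=O(u^2e^u)$. ∎

### 4.2 Early Failures Bound the Stepsizes from Below

**Proposition 3.** *Consider any nonnegative stepsizes with $t_k=O(k^{1/4})$ and any averaging rule. If $q>0$ and $\liminf_k\mathcal E_k/R(k)>e^{q-1}C_*$, then $t_k\ge c\,u^qe^u$ for all large $k$.*

*Proof.* Choose $\theta$ and $\omega\in(0,1)$ such that
$$e^{q-1}C_*<\theta<\frac{\theta}{1-\omega}<\liminf_k\frac{\mathcal E_k}{R(k)},$$
and set $n=\theta R(k)$.

*Step 1: Removing large stepsizes.* Call $i$ *regular* if $i\ge i_0$ and $\alpha_i\le i^{-1/2}$. Let $\beta_i=\alpha_i$ for regular $i$, and $\beta_i=0$ otherwise. Since $t_k=O(k^{1/4})$, the series $\sum_i\alpha_ii^{-1/2}$ converges. We may therefore fix $i_0\ge1$ so that
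$$16(b+\sigma)^2\sum_i\beta_i^2\le\omega.\tag{13}$$
The number of irregular indices below $k$ is at most $i_0+\sqrt k\,t_k=o(n)$.

*Step 2: A change of measure.* Under a new law $\mathbb Q$, let $\eta_0,\dots,\eta_{k-1}$ be independent signs. They have mean $\tanh(n/i)$ at regular indices and equal $1$ at irregular ones.

A sign with mean $\tanh y$ has relative entropy $y\tanh y-\log\cosh y$ with respect to a uniform sign. This is increasing in $y\ge0$, so comparison with an integral gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le o(n)+n\int_0^\infty\frac{y\tanh y-\log\cosh y}{y^2}\,dy=(1+o(1))n.\tag{14}$$
The integral equals one because its integrand is the derivative of $y^{-1}\log\cosh y$.

*Step 3: The delay inequality.* Let
$$h_j=\sum_{1\le i<j}\beta_i\big(\tanh(n/i)-1/\kappa\big).$$
We claim that $h_k<0$ for all large $k$. Suppose that $h_k\ge0$. The summands are first nonnegative and then nonpositive, so $h_j\ge0$ for all $j\le k$.

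By (13) and Kolmogorov's maximal inequality, with $\mathbb Q$-probability at least $1-\omega$,
$$\sigma\max_{j\le k}\Big|\sum_{1\le i<j}\beta_i\big(\eta_i-\tanh(n/i)\big)\Big|\le\frac14.$$
Let $\Pi_j=\prod_{i<j}(1-b\alpha_i+\sigma\alpha_i\eta_i)$. Under $\mathbb Q$, the irregular factors are at least one. For the regular factors, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with (13). On the event above, this gives
$$\log\Pi_j\ge\sigma h_j-\tfrac12\ge-\tfrac12\qquad\text{for all }j\le k.$$
Thus the event $\Omega_0=\{\min_{j\le k}\Pi_j\ge1/2\}$ satisfies $\mathbb Q(\Omega_0)\ge1-\omega$.

The data-processing inequality gives
$$\mathbb Q(\Omega_0)\log\frac1{\mathbb P(\Omega_0)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2.$$
On $\Omega_0$, the conditional mean of $\hat x_k$ given the $\eta_i$ is $x_0\sum_jw_{k,j}\Pi_j>\epsilon$. By symmetry and (14), $\mathcal E_k\le(1+o(1))n/(1-\omega)$. For large $k$, this contradicts the choice of $\theta$ and $\omega$, which proves the claim.

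For real $x$, let $\tau(x)=\sum_{i<x}\beta_i$. Let $V$ be a positive random variable with $\mathbb P(V>v)=\tanh(1/v)$. The claim says that
$$\tau(k)>\kappa\,\mathbb E\,\tau(\min\{k,nV\}).$$
In particular, $\tau$ is eventually positive. On the event $\Gamma_k=\{|\log V|\le u/2\}$, we have $\sqrt k\le nV\le k-1$ for large $k$. Consequently,
$$\tau(k)\ge\kappa\,\mathbb E[\tau(nV);\Gamma_k].\tag{15}$$

*Step 4: A subsolution.* Let $\varphi(x)=u(x)^qe^{u(x)}$ and $X=\log(\theta V)-\ell/2$. The variable $\log V$ has exponential tails, and $\mathbb E\log V=A$ by (2). Since $\log C_*=1-A+\ell/2$, our choice of $\theta$ means that $\mathbb EX>q$.

We have the identity $u(nV)^2=(u-\ell)^2+2\ell X$. Uniformly on $\Gamma_k$, it gives
$$u(nV)=u-\ell+\frac{\ell X}u+O\Big(\frac{1+X^2}{u^2}\Big),$$
and hence
$$\log\frac{\kappa\,\varphi(nV)}{\varphi(k)}=\frac{\ell(X-q)}u+O\Big(\frac{1+X^2}{u^2}\Big).$$
Using $e^y\ge1+y$ and $\mathbb P(\Gamma_k^c)=O(e^{-u/2})$, we obtain for large $k$ that
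$$\kappa\,\mathbb E[\varphi(nV);\Gamma_k]\ge\varphi(k)\Big(1+\frac{\ell(\mathbb EX-q)}u+O(u^{-2})\Big)\ge\varphi(k).\tag{16}$$

*Step 5: Comparison.* Choose an integer $K$ such that $\tau(\sqrt K)>0$ and all the statements above hold for $k\ge K$. Let $c=\tau(\sqrt K)/\varphi(K)$. By monotonicity, $\tau\ge c\varphi$ on $[\sqrt K,K]$.

Suppose that $\tau\ge c\varphi$ on $[\sqrt K,k-1]$ for some $k>K$. Then (15) and (16) give $\tau(k)\ge c\varphi(k)$. Since $\tau$ is constant on $(k-1,k]$ and $\varphi$ is increasing, the inequality extends to $[\sqrt K,k]$. By induction, $t_k\ge\tau(k)\ge c\varphi(k)$ for all $k\ge K$. ∎

### 4.3 Proof of Parts 1 and 2

If Part 1 fails, Proposition 2 gives $t_k=O(ue^u)$. Proposition 3 then applies with some $q>1$, which is a contradiction.

If Part 2 fails, Proposition 2 gives $t_k=O(u^2e^u)$. Proposition 3 then applies with some $q>2$, which is again a contradiction. ∎

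### 4.4 Proof of Part 3

Let $\kappa_1=1+d_1/d_2$ and $\kappa_2=1+d_2/d_1$, both of which depend only on $\kappa$. Suppose that the limit inferior exceeds $3\Lambda$ for some $\Lambda>0$, and set
$$L=L(k)=\lfloor\Lambda k\log\log k/\log k\rfloor.$$
For large $k$, Lemma 4 shows that
$$\sum_iw_{k,i}y_i\le\epsilon\qquad\text{for every interval }I\text{ with }|I|\le L.\tag{17}$$

*A lower bound on $t_k$.* Take $I=[0,L)$. By (11) and the definition of $y_i$, we have $y_i\ge x_0$ whenever $t_i\le\kappa_1t_L$. By (17), these indices carry weight less than $1/2$. Hence there is an index $i_*\le k$ with
$$t_{i_*}>\kappa_1t_L,\qquad w_{k,i_*}\ge\frac1{2(k+1)}.$$
In particular, $t_k>\kappa_1t_{L(k)}$ for all large $k$, and $t_k$ is eventually positive.

For large $k$, we have $k/\log k\le L(k)<k$. We can therefore iterate the last inequality at least $(1-o(1))\log k/\log\log k$ times before the index falls below a fixed threshold. This gives
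$$\log t_k\ge(\log\kappa_1-o(1))\frac{\log k}{\log\log k}.\tag{18}$$

*An upper bound on $t_L$.* Let $s_r=\max\{0,i_*-rL\}$ and $\Delta_r=t_{i_*}-t_{s_r}$. Applying (17) and (11) to $I=[s_{r+1},s_r)$ gives
$$\big(e^{d_1(\Delta_{r+1}-\Delta_r)}-1\big)e^{-d_2\Delta_r}\le y_{i_*}\le2\epsilon(k+1).$$
Thus $\Delta_{r+1}\le\kappa_2\Delta_r+C\log k$, with $\Delta_0=0$. After $\lceil k/L\rceil$ steps, we obtain $t_L\le t_{i_*}\le C\kappa_2^{k/L}\log k$. Hence
$$\log t_L\le\Big(\frac{\log\kappa_2}\Lambda+o(1)\Big)\frac{\log k}{\log\log k}.$$

Since $\log L\sim\log k$, comparison with (18) at the index $L$ yields $\Lambda\le\log\kappa_2/\log\kappa_1$. Part 3 follows with $C_0=3\log\kappa_2/\log\kappa_1$. ∎

## 5 Applications

### 5.1 Linear Stochastic Approximation

Consider a linear SA with bounded i.i.d. coefficients and a Hurwitz mean matrix. By [6, Section 6.1], after the stepsizes are rescaled by a constant, it has the form (1) and satisfies Assumptions 1–3 in a weighted Euclidean norm. We may enlarge $\sigma$ so that $D>0$. Theorem 1(1) then gives a failure probability of at most $\exp(-k^{1-o(1)})$ for the last iterate, with no projection and no tuning to the confidence level.

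### 5.2 TD-Learning

The impossibility results already apply to on-policy TD(0) with linear function approximation. Consider a chain that alternates between states $1$ and $2$, with discount factor $\gamma\in(1/2,1)$ and features $\psi(1)=1/2$ and $\psi(2)=1$. Draw $S_k$ independently from the uniform stationary distribution, and let $S_k'$ be the next state. Let the reward be $r_k=3\eta_k'/(8\psi(S_k))$, where the $\eta_k'$ are independent uniform signs. The TD(0) update is
$$x_{k+1}=x_k+\alpha_k\psi(S_k)\big(r_k+\gamma\psi(S_k')x_k-\psi(S_k)x_k\big).$$
The coefficient of $\alpha_kx_k$ equals $\gamma/2-1/4$ or $\gamma/2-1$, with equal probabilities. This is exactly (5) with
$$b=\frac{5-4\gamma}8,\qquad\sigma=\frac38,\qquad\kappa=\frac3{5-4\gamma}>1.$$
For $x_0>2\epsilon$, Table 1 therefore gives the optimal exponents for this problem, even though the rewards are bounded and the value function is exactly representable.

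## 6 Conclusion

For contractive SA with expansive multiplicative noise, one stepsize sequence must guard against both early and late failures. We identified the best compromise, with its exact constant, for the last iterate and for averaging under non-increasing stepsizes. We also found its exact order for averaging under non-monotone stepsizes. In all three settings, the sample complexity is superlinear in $\log(1/\delta)$.

*Future Work.* We have not determined the optimal constant in the $k\log\log k/\log k$ regime. The boundary case $D=0$, accuracies that shrink with $k$, and Markovian noise are also not covered by our matching bounds.

## Appendix A: Proof of Lemma 3

Write $u_n=u(n)$ and $f(v)=v^{p+1}/\log v$. Since $\log n=\log k-u+p+1-A+\ell/2+o(1)$, we have
$$u_n^2=(u-\ell)^2+2\ell(p+1-A)+o(1),$$
and therefore
$$u-\ell-u_n=\frac{\ell\,(A-p-1+o(1))}{u}.\tag{19}$$
In particular, $n\alpha_n=f(u_n)e^{u_n}/u_n=e^{u+o(u)}$ and $k\alpha_k\sim\kappa\,n\alpha_n$.

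Comparing the sum $t_k$ with an integral and substituting $v=u(x)$ gives
$$t_k=\frac1\ell\int_3^{u(k)}f(v)e^v\,dv+O(1).\tag{20}$$
For $m=\lceil\sqrt k\rceil$, this shows that $t_m=e^{u/\sqrt2+o(u)}=o(n\alpha_n)$. This is the first assertion of the lemma.

*The drift term.* Use (20) for both $t_k$ and $t_n$, and shift the variable in the first integral by $\ell$. This gives
$$\frac{t_k}\kappa-t_n=\frac1\ell\int_3^{u-\ell}\big(f(v+\ell)-f(v)\big)e^v\,dv+\frac1\ell\int_{u_n}^{u-\ell}f(v)e^v\,dv+O(1).$$
Since $f(v+\ell)-f(v)\sim(p+1)\ell f(v)/v$, the first term is $(p+1+o(1))\,n\alpha_n$. By (19), the second term is $(A-p-1+o(1))\,n\alpha_n$. Hence
$$\lambda(t_k/\kappa-t_n)=(A+o(1))\,n.\tag{21}$$

*The cumulant term.* For each $v>0$, we have $\lambda\alpha_{\lfloor nv\rfloor}\to1/v$. For $i<n$, the difference $\log\cosh(\lambda\alpha_i)-\lambda\alpha_i$ lies in $[-\log2,0]$. For $i\ge n$, we have $\log\cosh(\lambda\alpha_i)\le(n/i)^{3/2}$, because $i^{3/4}\alpha_i$ is eventually decreasing. Since $k/n\to\infty$, dominated convergence gives
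$$\frac1n\Big(\sum_{i<k}\log\cosh(\lambda\alpha_i)-\lambda t_n\Big)\longrightarrow\int_0^\infty\frac{\log\cosh y-y\mathbf 1_{\{y>1\}}}{y^2}\,dy=A-1.$$
The last equality follows from (2) by integration by parts. Together with (21), this gives $G(0)=-(1+o(1))n$. Since $|G(m)-G(0)|\le\lambda t_m=o(n)$, we also have $G(m)=-(1+o(1))n$.

*Other starting points.* For $i\ge\lfloor k/4\rfloor$, we have $\lambda\alpha_i\to0$ uniformly. Therefore
$$G(\lfloor k/4\rfloor)\sim-\frac\lambda\kappa\big(t_k-t_{\lfloor k/4\rfloor}\big)\sim-\frac{\lambda k\alpha_k\log4}\kappa\sim-n\log4.$$
On $(0,\infty)$, the function $\log\cosh y-y/\kappa$ is first negative and then positive. For large $k$, the stepsizes decrease on $[m,k]$, so $G(s)$ first decreases and then increases there. Its maximum over $m\le s\le k/4$ is thus attained at an endpoint. Since $\log4>1$, the lemma follows. ∎
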